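\documentclass[a4paper,11pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alg}[thm]{Algorithm}

\new Command{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\allowdisplaybreaks

\begin{document}

\title{Group Separable Proximal Quasi-Newton Subproblems Take $\kappa^{1/2-1/b}$ Euclidean Proximal Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small\noindent
Proximal quasi-Newton methods require the proximity operator of a convex function in a variable metric. This operator is usually computed from repeated evaluations of the Euclidean one, which is cheap because the function is separable with respect to small groups of variables. We determine how many evaluations a deterministic method needs if it has no other access to the function. For groups of size at most $b\geq2$ and metrics of condition number $\kappa$, the answer in high dimension is $\kappa^{1/2-1/b}$, up to logarithmic factors. Thus the classical bound $\sqrt\kappa$ can be improved by a power of $\kappa$ for every group size, and to a polylogarithmic bound for groups of size one or two. The matching lower bound remains valid if generalized derivatives of the proximity operator are available, so it covers semismooth Newton methods. For limited memory BFGS and SR1 metrics, it follows that a polylogarithmic cost independent of the memory can be guaranteed if and only if $b\leq2$.
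\end{abstract}

{\small\noindent\textbf{\textit{AMS Subject Classifications---}} 49M15, 65K05, 68Q25, 90C25, 90C53, 90C60}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{eq:problem}
	\min_x\ \varphi(x)+\tfrac12\|x-y\|_H^2,\qquad \varphi(x)=\sum_j\varphi_j(x_{\cI_j}),
\end{equation}
where $y\in\R^n$, the matrix $H$ is symmetric positive definite, the functions $\varphi_j$ are proper, lower semicontinuous and convex, and the \emph{groups} $\cI_j$ partition $\{1,\dots,n\}$ into sets of at most $b$ elements. Its solution is denoted by $\prox_\varphi^H(y)$.

A proximal Newton or quasi-Newton method for a composite function $f+\varphi$ solves one such problem per iteration. Regularized least squares problems with a matrix $A$ of full column rank are themselves of this form, with $H=A^TA$. Typical examples for $\varphi$ are coordinatewise penalties and bounds ($b=1$), penalties on complex coefficients ($b=2$), products of friction cones ($b=3$), and group sparse regularizers. In all these cases the Euclidean operator $\prox_{t\varphi}$ decomposes into small independent problems, whereas $H$ couples the groups.

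\bigskip\noindent
There are two standard ways to obtain $\prox_\varphi^H$ from $\prox_{t\varphi}$. The first is to apply an accelerated proximal gradient method or Douglas--Rachford splitting, see e.g.\ \cite{giselsson}. This takes $O(\sqrt\kappa)$ evaluations per digit, where $\kappa$ is the condition number of $H$. Lower bounds of this order are known for sums of functions given by proximal oracles \cite{woodworth}, but the functions used there have no small groups.

The second way exploits low rank. Becker, Fadili and Ochs \cite{becker2012,becker2019} reduce \eqref{eq:problem} to a nonlinear system whose size is the rank of the quasi-Newton correction. Kanzow and Lechner \cite{kanzow} combine this reduction with the compact representations from \cite{byrd} and solve the system by a semismooth Newton method. In their experiments with the $\ell_1$-norm and with groups of size $4$ to $12$, one or two Newton steps are usually enough, whatever the memory $m$. The approach is extended in \cite{vomdahl}, and other solvers for structured metrics or explicitly represented functions can be found in \cite{friedlander,liyuan}. The fast convergence of the semismooth Newton method is a local result, however, and the global bounds for cutting plane methods applied to the reduced problem grow at least linearly with $m$.

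Neither of these two approaches draws any benefit from the group structure, apart from the low price of a single evaluation. Some methods that do use separability come from a different area. Hochbaum and Shanthikumar \cite{hochbaum} treat the case $b=1$ under linear constraints by piecewise linear approximation, with a number of grid points per variable that grows with $n$ and with the subdeterminants of the constraint matrix. Dong et al.\ \cite{dong} minimize sums of convex functions of few variables with a total number of queries to single summands that is nearly linear in the sum of their dimensions. These queries are made one after another, so that the resulting bound for \eqref{eq:problem} is at least of order $n$.

\bigskip\noindent
We ask what the group structure is worth, and in particular whether it makes a cost independent of the memory possible. A \emph{call} consists in choosing $t>0$ and $z\in\R^n$ and receiving the point $p=\prox_{t\varphi}(z)$ together with the values $\varphi_j(p_{\cI_j})$. A \emph{method} is a deterministic procedure that knows $H$, $y$ and the groups, and learns about $\varphi$ only through calls. It has \emph{accuracy} $\varepsilon$ if, for every $\varphi$, its output $x$ satisfies
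\begin{equation}\label{eq:accuracy}
	\|x-\prox_\varphi^H(y)\|_H\leq\varepsilon\,\|y-\prox_\varphi^H(y)\|_H .
\end{equation}
Let $\mathcal N_b(n,\kappa,\varepsilon)$ be the smallest number of calls with which this can be achieved for all $y\in\R^n$, all groups of size at most $b$, and all $H$ of condition number at most $\kappa$. As usual in this model \cite{nemirovsky}, the computations between the calls are not counted.

\begin{thm}\label{thm:main}
For every $b\geq2$, there are constants $c,C>0$, depending only on $b$, such that the following statements hold:
\begin{enumerate}[label=(\alph*)]
	\item For all $n\geq1$, $\kappa\geq2$ and $\varepsilon\in(0,\frac12]$,
	$$
	\mathcal N_b(n,\kappa,\varepsilon)\leq C\,\kappa^{1/2-1/b}\,\big(\log(n\kappa)\big)^{2+b/2}\log(\kappa/\varepsilon).
	$$
	\item If $b\geq3$, $\kappa\geq C$, $n\geq\kappa^{3/2}$ and $\varepsilon\leq\frac1{8b}$, then
	$$
	\mathcal N_b(n,\kappa,\varepsilon)\geq c\,\kappa^{1/2-1/b}/\log\kappa .
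	$$
	This remains true if every call also returns some element of the generalized Jacobian of $\prox_{t\varphi}$ at $z$.
\end{enumerate}
\end{thm}

\noindent
The exponent is $0$ for $b\leq2$, it is $1/6$ for $b=3$ and $1/4$ for $b=4$, and it tends to the classical value $1/2$ as the groups grow. The matrices in part (b) are limited memory quasi-Newton matrices. This yields a sharp threshold between $b=2$ and $b=3$ for the dependence on the memory, see Corollary~\ref{cor:memory}.

The exponent arises from a balance of two costs. About $\alpha^{-(b-2)/2}$ calls suffice to learn all functions $\varphi_j$ up to an angular error $\alpha$ and a constant relative error. With this information, about $\alpha\sqrt\kappa$ further calls halve the duality gap. Both numbers agree for $\alpha=\kappa^{-1/b}$, and the lower bound shows that no method can avoid both costs.

Section~\ref{sec:prelims} collects some tools and reduces \eqref{eq:problem} to a smooth problem. Our method is stated in Section~\ref{sec:method} and analyzed in Section~\ref{sec:convergence}. The lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:limited} draws the consequences for limited memory matrices, and Section~\ref{sec:final} discusses the scope of the results.

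Notation: $\|\cdot\|$ is the Euclidean norm, $\|x\|_H^2:=x^THx$, and $a_+:=\max\{a,0\}$. We abbreviate the subvector $x_{\cI_j}$ by $x_j$. An affine function $\ell(x)=u^Tx+c$ on $\R^d$ is identified with the point $(u,c)\in\R^{d+1}$, and $u$ is called its slope. All constants hidden in $O(\cdot)$ depend only on $b$.

\section{Preliminaries}\label{sec:prelims}

We use the basic calculus of conjugate functions and proximity operators without further comment, cf.\ \cite{bauschke}. In addition, we need the following known results.

\begin{prop}\label{prop:known}
The following statements hold:
\begin{enumerate}[label=(\alph*)]
	\item Let $\chi:\R^d\to\R$ be convex and $Q\subset\R^d$ a convex body. After $k$ evaluations of $\chi$ and of a subgradient at points of $Q$, the best point found by the center of gravity method has a value of at most $\min_Q\chi+2(1-1/e)^{k/d}\max_Q|\chi|$ \cite[Theorem 2.1]{bubeck}.
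	\item If a probability measure on $\R^d$ has a log-concave density, then the distribution function of every affine function is log-concave \cite{prekopa}.
	\item For every probability measure $\mu$ on $\R^d$ with a log-concave density, there is a finite set, of a size depending only on $d$, that meets every convex set $S$ with $\mu(S)\geq\frac1{24}$.
\end{enumerate}
\end{prop}

\noindent
We call the set in (c) a \emph{net} for $\mu$. It is a weak $\varepsilon$-net in the sense of \cite{alon}, and in the log-concave case it can be taken to be a grid. Indeed, after an affine transformation, $\mu$ has mean zero and covariance $I$, and its density is bounded in terms of $d$ \cite[Theorem 5.14]{lovasz}. By Chebyshev's inequality, the intersection of $S$ with the ball of radius $\sqrt{48d}$ has measure at least $\frac1{48}$. Its volume, and hence its inradius, is therefore bounded from below in terms of $d$.

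The next estimate is the key to the analysis in Section~\ref{sec:convergence}.

\begin{lem}\label{lem:logconcave}
Let $\mu$ be a probability measure with a log-concave density. Let $E$ be an affine function with $E\geq-1$ almost everywhere and $\mu(E<0)\leq\frac18$. Then $\int e^{-E}d\mu\leq1$.
\end{lem}

\begin{proof}
The claim is clear if $E$ is constant. Otherwise, $F(t):=\mu(E\leq t)$ is continuous, and $F(a)=\frac12$ for some $a>0$. Since $F$ is log-concave and $F(0)\leq\frac18$, we have $F(-ta)\leq\frac184^{-t}$ for $t\geq0$. Hence
$$
\int(-E)_+\,d\mu=\int_0^1F(-t)\,dt\leq\tfrac18\min\{1,a\}.
$$
Using $e^t-1\leq2t$ on $[0,1]$ and $1-e^{-a}\geq\frac12\min\{1,a\}$, we obtain
\[
\int e^{-E}d\mu-1\leq2\int(-E)_+\,d\mu-\tfrac12(1-e^{-a})\leq0.\qedhere
\]
\end{proof}

\noindent
We now pass to a smooth problem. For $\nu\in(0,\frac12]$, a \emph{regular pair} $(h,g)$ consists of two $\nu$-strongly convex functions on $\R^n$ with $\nu^{-1}$-Lipschitz gradients, where $g$ is known and $h(x)=\sum_jh_j(x_j)$ is accessible in two ways. A \emph{primal call} at $x$ returns $\nabla h(x)$ and the values $h_j(x_j)$. A \emph{dual call} at $u$ returns the point $x$ with $\nabla h(x)=u$ and the values $h_j(x_j)$. We write
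$$
\Phi(x):=h(x)+g(x),\qquad \Psi(u):=h^*(u)+g^*(-u)
$$
for the primal and the dual objective, so that $\min\Phi+\min\Psi=0$. Note that $(h^*,g^*(-\,\cdot))$ is again a regular pair, with the two kinds of calls and the two objectives exchanged.

After a translation and a multiplication of the objective in \eqref{eq:problem} by a positive number, we may assume that
\begin{equation}\label{eq:scaling}
	y=0\quad\text{and}\quad2\nu I\preceq H\preceq(2\nu)^{-1}I,\qquad\text{where }\nu:=\frac1{2\sqrt\kappa}.
\end{equation}

\begin{lem}\label{lem:reduction}
Let \eqref{eq:scaling} hold, and define
\begin{align*}
h(x)&:=(1-\nu^2)\min_p\Big\{\varphi(p)+\frac1{2\nu}\|x-p\|^2\Big\}+\frac\nu2\|x\|^2,\\
g(x)&:=\tfrac12x^T(H-\nu I)(I-\nu H)^{-1}x.
\end{align*}
Then $(h,g)$ is a regular pair, each primal or dual call costs one call for $\varphi$, and the minimizer of $\Phi$ is $x^*=(I-\nu H)\prox_\varphi^H(0)$.
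\end{lem}

\begin{proof}
The function $h$ is group separable and $\nu$-strongly convex, and its gradient has the Lipschitz constant $(1-\nu^2)/\nu+\nu=1/\nu$. By \eqref{eq:scaling}, the eigenvalues of $\nabla^2g$ lie in $[\nu,1/\nu]$. The formula for the gradient of the Moreau envelope gives
\begin{equation}\label{eq:graph}
	\nabla h(p+\nu w)=w+\nu p\qquad\text{whenever }w\in\partial\varphi(p).
\end{equation}
Thus a primal call at $x$ is answered by means of $p=\prox_{\nu\varphi}(x)$, and a dual call at $u$ by means of $p=\prox_{\varphi/\nu}(u/\nu)$. In both cases the values of the $h_j$ follow from those of the $\varphi_j$. Finally, $p=\prox_\varphi^H(0)$ satisfies $-Hp\in\partial\varphi(p)$, so \eqref{eq:graph} yields $\nabla h(x^*)=-(H-\nu I)p=-\nabla g(x^*)$.
\end{proof}

\section{A Cutting Plane Method for Group Separable Functions}\label{sec:method}

This section describes one phase of our method. We call a regular pair \emph{normalized} if
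\begin{equation}\label{eq:normalized}
	\min h_j=0\ \text{ for all }j,\qquad\min g=0,\qquad h(0)+g(0)=1.
\end{equation}
The task of a phase is to find, for such a pair, a point $x^+$ with $\Phi(x^+)\leq\min\Phi+\frac14$. We use the parameters
\begin{equation}\label{eq:parameters}
\begin{gathered}
	\delta:=\frac1{250},\qquad\eta:=\frac\delta n,\qquad R:=\frac3{\sqrt\nu},\qquad L:=\log\frac{2n}\nu,\\
	\beta:=\nu^{2/b},\qquad\alpha:=\frac\beta{C_0L},\qquad T:=\Big\lceil\frac\beta{\delta\nu}\Big\rceil,
\end{gathered}
\end{equation}
where $C_0\geq1$ depends only on $b$ and is fixed in the proof of Lemma~\ref{lem:regret}. From \eqref{eq:normalized}, strong convexity and smoothness, we get
\begin{equation}\label{eq:bounds}
	\|x\|\leq R\ \text{ if }g(x)\leq1,\qquad\|\arg\min h_j\|\leq R,\qquad\|\nabla h_j(x_j)\|^2\leq\frac2\nu h_j(x_j).
\end{equation}
In particular, $\|\nabla h_j(0)\|\leq R$.

A \emph{sample} for group $j$ is a finite set $Y$ of points at which $h_j$ and $\nabla h_j$ are known. It defines the lower model
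$$
h_j^Y(x):=\max_{v\in Y}\big\{h_j(v)+\nabla h_j(v)^T(x-v)\big\}\leq h_j(x).
$$
An affine function $\ell$ is called \emph{$Y$-admissible} if $\ell(v)\leq h_j(v)$ for all $v\in Y$. One call adds a point to the sample of every group, so all groups can be treated simultaneously.

A phase starts with the following sample. The exponent $(b-2)/2$ in its cost has a simple explanation. By convexity along rays, it suffices to know $h_j$ on a few hyperplanes. Since a relative error $\delta$ in the values is harmless, it then suffices to know a few level sets in each hyperplane. Their boundaries have dimension at most $b-2$, and we approximate them by the construction of Dudley \cite{dudley} and Bronshtein and Ivanov \cite{bronshtein}.

\begin{lem}\label{lem:sample}
With $O(L^3\alpha^{-(b-2)/2})$ calls one can find, for every group $j$, a sample $Y$ that contains $0$ and the minimizer of $h_j$ and satisfies
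\begin{equation}\label{eq:sample}
	\ell(x)+\delta\ell(0)\leq(1+\delta)h_j^Y(x)+2\delta h_j(0)+\eta+\alpha\max\{\|x\|,\eta\}\,\|u\|
\end{equation}
for all $x$ with $\|x\|\leq R$ and all $Y$-admissible $\ell$ with slope $u$.
\end{lem}

\begin{proof}
The two prescribed points are obtained by a primal and a dual call at $0$. They ensure $h_j^Y\geq0$ and $h_j^Y(0)=h_j(0)\geq\ell(0)$.

Let $\rho_0:=\alpha\eta/(bR)$. We consider all facets $Q$ of the cubes $\{\|x\|_\infty\leq\rho\}$ with $\rho=\rho_0(1+\delta)^i\leq R$, $i\geq0$. We also consider the levels $\lambda=\frac\eta4(1+\delta)^i$, $i\geq0$, up to the first one that exceeds $h_j$ on all these cubes. There are $O(L)$ facets and $O(L)$ levels. We construct $Y$ such that, for all of them,
\begin{equation}\label{eq:level}
	x\in Q,\ \ h_j^Y(x)\leq\lambda\quad\Longrightarrow\quad\dist\Big(x,\conv\big\{v\in Y\mid h_j(v)\leq\lambda+\tfrac\eta4\big\}\Big)\leq\alpha\rho .
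\end{equation}
If the group has one element, then $Q$ is a point, which we add to $Y$. Otherwise we work in the affine hull of $Q$, where $Q$ lies in a ball of radius $\varrho:=\sqrt b\rho$. Put $\tau:=\sqrt{\alpha\rho\varrho}\leq\varrho$. On the concentric sphere of radius $4\varrho$, choose a set $Z$ of $O(\alpha^{-(b-2)/2})$ points such that every point of the sphere is within distance $\tau$ of $Z$. For each $z\in Z$, we apply the center of gravity method on $Q$ to
$$
\chi(v):=\|v-z\|^2+\frac{104\varrho^2}\eta\big(h_j(v)-\lambda\big)_+,
$$
until the error bound in Proposition~\ref{prop:known}~(a) is at most $\tau^2$. This takes $O(L)$ primal calls. We add all evaluated points to $Y$ and denote the best one by $v^z$. The total number of calls is as claimed.

To prove \eqref{eq:level}, let $Y$ be the final sample. The function $h_j^Y\leq h_j$ agrees with all values and gradients seen in these runs. Therefore the error bound also holds with $h_j^Y$ in place of $h_j$. For $x$ as in \eqref{eq:level}, this gives $\chi(v^z)\leq\|x-z\|^2+\tau^2\leq26\varrho^2$, and thus
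\begin{equation}\label{eq:vz}
	h_j(v^z)\leq\lambda+\tfrac\eta4\quad\text{and}\quad\|v^z-z\|^2\leq\|x-z\|^2+\tau^2\qquad\text{for all }z\in Z.
\end{equation}
Let $p$ be the projection of $x$ onto the convex hull of the points $v^z$. Suppose that $d:=\|x-p\|>0$, and put $w:=(x-p)/d$. The ray $p+tw$ meets the sphere for some $t\geq3\varrho$. Take $z\in Z$ within distance $\tau$ of this point. Then $a:=w^T(z-p)\geq2\varrho\geq d$ and $\|x-z\|^2\leq(a-d)^2+\tau^2$. On the other hand, $w^T(v^z-p)\leq0$ implies $\|v^z-z\|\geq a$. Now \eqref{eq:vz} yields $2\varrho d\leq(2a-d)d\leq2\tau^2$, i.e., $d\leq\alpha\rho$. This proves \eqref{eq:level}.

It remains to deduce \eqref{eq:sample}. If $\|x\|_\infty\leq\rho_0$, then $\ell(x)\leq h_j(0)+\alpha\eta\|u\|$ and $h_j(0)\leq h_j^Y(x)+R\|x\|\leq h_j^Y(x)+\eta$, which suffices. Otherwise, $\theta x$ lies on one of the facets for some $\theta\in[\frac1{1+\delta},1]$, and there is a level with $h_j^Y(\theta x)\leq\lambda\leq(1+\delta)h_j^Y(\theta x)+\frac\eta4$. By \eqref{eq:level}, the admissibility of $\ell$ and the convexity of $h_j^Y$,
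$$
\ell(\theta x)\leq(1+\delta)\big(\theta h_j^Y(x)+(1-\theta)h_j(0)\big)+\tfrac\eta2+\alpha\theta\|x\|\|u\|.
$$
Dividing by $\theta$ and writing $\delta':=(1-\theta)/\theta\leq\delta$, we get
$$
\ell(x)+\delta'\ell(0)\leq(1+\delta)h_j^Y(x)+\delta'(1+\delta)h_j(0)+\eta+\alpha\|x\|\|u\|.
$$
Adding $(\delta-\delta')\ell(0)\leq(\delta-\delta')h_j(0)$ completes the proof.
\end{proof}

\noindent
The main loop minimizes the sum of the lower models and $g$. Its iterates may have much larger values than the models predict. We therefore choose the further calls in such a way that the \emph{average} of the iterates does not. To this end, we keep track of all affine functions that could still be tangents of $h_j$.

Let $\cR:=\{\eta,2\eta,4\eta,\dots,\bar r\}$, where $\bar r$ is the first of these numbers with $\bar r\geq2R/\nu$. Then $|\cR|=O(L)$. For $r\in\cR$, define the set of affine functions
$$
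A_{j,r}:=\big\{(u,c)\in\R^{\cI_j}\times\R\ \big|\ \|u\|\leq r,\ -2\bar r^2/\nu-1\leq c\leq1\big\}.
$$
By \eqref{eq:bounds}, we have $h_j^*(u)\leq\bar rR+\bar r^2/(2\nu)\leq\bar r^2/\nu$ for $\|u\|\leq\bar r$. Hence $A_{j,r}$ contains every tangent of $h_j$ whose slope has norm at most $r$, and the minorants of $h_j$ fill at least half of its volume.

Given the sample $Y_j^k$ and the iterate $x^k$ of iteration $k$, we write $h_j^k$ for the corresponding lower model and define
\begin{equation}\label{eq:slack}
	E_j^k(\ell):=(1+\delta)h_j^k(x_j^k)+2\delta h_j(0)+\eta-\ell(x_j^k)-\delta\ell(0).
\end{equation}
This is an affine function of $\ell$. For $r,\rho\in\cR$, we introduce the log-concave weight
$$
w_{j,r,\rho}^k(\ell):=\begin{cases}\exp\Big(-\dfrac1{\alpha r\rho}\displaystyle\sum_{i=1}^kE_j^i(\ell)\Big)&\text{if }\ell\in A_{j,r}\text{ is $Y_j^k$-admissible},\\0&\text{otherwise}.\end{cases}
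$$
Its integral is positive, because minorants of $h_j$ are always admissible.

\begin{alg}[One phase for a normalized pair]\label{alg:phase}\leavevmode
\begin{itemize}
	\item[(S.0)] Compute samples $Y_j^0$ by Lemma~\ref{lem:sample}. Set $a_{j,\rho}^1:=\beta\rho$ for all $j$ and $\rho\in\cR$, and $k:=1$.
	\item[(S.1)] For all $j$ and $r,\rho\in\cR$, take a net for the probability measure with density proportional to $w_{j,r,\rho}^{k-1}$. For each slope $u$ occurring in these nets, find the point $v$ with $\nabla h_j(v)=u$ by a dual call. Add these points to $Y_j^{k-1}$ to obtain $Y_j^k$.
	\item[(S.2)] Compute the solution $x^k$ of
	\begin{equation}\label{eq:subproblem}
		\min_x\ g(x)+\sum_j\Big(h_j^k(x_j)+\sum_{\rho\in\cR}a_{j,\rho}^k\big(\|x_j\|-\rho\big)_+\Big),
	\end{equation}
	together with multipliers $\sigma_{j,\rho}^k\in[0,a_{j,\rho}^k]$ of the penalty terms.
	\item[(S.3)] Set $a_{j,\rho}^{k+1}:=a_{j,\rho}^k-\sigma_{j,\rho}^k$ for all $j$ and $\rho$.
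	\item[(S.4)] If $k<T$, increase $k$ by one and go to (S.1). Otherwise return
	$$
	x^+:=\frac1{(1+\delta)T}\sum_{k=1}^Tx^k .
	$$
\end{itemize}
\end{alg}

\noindent
The multipliers in (S.2) are those from the optimality condition of \eqref{eq:subproblem}. That is, $\sigma_{j,\rho}^k=0$ if $\|x_j^k\|<\rho$, $\sigma_{j,\rho}^k=a_{j,\rho}^k$ if $\|x_j^k\|>\rho$, and $x^k$ minimizes
\begin{equation}\label{eq:lagrangian}
	g(x)+\sum_j\Big(h_j^k(x_j)+\sum_{\rho\in\cR}\sigma_{j,\rho}^k\big(\|x_j\|-\rho\big)\Big).
\end{equation}
The objective of \eqref{eq:subproblem} equals $1$ at the origin and all its terms are nonnegative. Hence $g(x^k)\leq1$, and \eqref{eq:bounds} gives $\|x^k\|\leq R$.

\bigskip\noindent
Without the penalty, \eqref{eq:subproblem} is the subproblem of Kelley's method \cite{kelley} with one model per group. In contrast to that method, the new cuts are not taken at $x^k$. Exponential weights on a continuum come from universal portfolios and online learning \cite{cover,hazan}, and the use of inner and outer information for each summand is related to \cite{dong}. The penalty acts like a family of trust regions for each group, each of which gives way once its multipliers add up to $\beta\rho$. It is needed because we do not know how the distance to the solution is distributed among the groups.

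\section{Global Convergence Theory}\label{sec:convergence}

In this section we prove Theorem~\ref{thm:main}~(a). We begin with two estimates for a single group. Both involve the number
$$
\rho_j:=\min\big\{\rho\in\cR\mid\|x_j^k\|\leq\rho\text{ for }k=1,\dots,T\big\}.
$$
By Lemma~\ref{lem:sample}, a tangent in $A_{j,r}$ satisfies $E_j^k(\ell)\geq-\alpha r\rho_j$ in each iteration. The first estimate says that the sum over all $T$ iterations is worse only by a logarithmic factor.

\begin{lem}\label{lem:regret}
If $C_0$ is sufficiently large, then every minorant $\bar\ell\in A_{j,r}$ of $h_j$ satisfies
$$
\sum_{k=1}^TE_j^k(\bar\ell)\geq-\beta r\rho_j .
$$
\end{lem}

\begin{proof}
Let $I_k$ be the integral of $w_{j,r,\rho_j}^k$. We first show that $I_k\leq I_{k-1}$. Let $\mu$ be the corresponding probability measure in (S.1) of iteration $k$, let $S$ be the convex set of $Y_j^k$-admissible elements of $A_{j,r}$, and put $E:=E_j^k/(\alpha r\rho_j)$. Then
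$$
I_k/I_{k-1}=\int_Se^{-E}d\mu .
$$
Since $Y_j^k\supset Y_j^0$, Lemma~\ref{lem:sample} gives $E\geq-1$ on $S$. If $\mu(S)\leq\frac13$, the integral is therefore at most $e/3<1$.

Suppose that $\mu(S)>\frac13$, and consider an element $\ell$ of the net that belongs to $S$. By (S.1), there is a point $v\in Y_j^k$ at which the tangent of $h_j$ has the same slope as $\ell$. As $\ell(v)\leq h_j(v)$, the function $\ell$ lies below this tangent, so $\ell\leq h_j^k$. By \eqref{eq:slack}, this implies $E(\ell)\geq0$. Hence the convex set $S\cap\{E<0\}$ misses the net, and its measure is less than $\frac1{24}<\frac18\mu(S)$. Lemma~\ref{lem:logconcave}, applied to $\mu$ conditioned on $S$, again shows $I_k\leq I_{k-1}$. Altogether, $I_T\leq I_0\leq\vol A_{j,r}$.

Next, we bound $I_T$ from below. By \eqref{eq:parameters}, the oscillation of the affine function $\bar E:=\sum_kE_j^k/(\alpha r\rho_j)$ on $A_{j,r}$ is at most
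$$
\Omega:=\frac{T\,(2\bar rR+4\bar r^2/\nu+4)}{\alpha\eta^2},\qquad\text{where }\ 0\leq\log\Omega\leq\log C_0+O(L),
$$
and the hidden constant does not depend on $C_0$. Let $M$ be the convex set of all minorants of $h_j$ in $A_{j,r}$. Its subset $(1-\Omega^{-1})\bar\ell+\Omega^{-1}M$ has volume at least $\frac12\Omega^{-b-1}\vol A_{j,r}$, and $\bar E\leq\bar E(\bar\ell)+1$ holds on it. Comparing the two bounds for $I_T$ gives
$$
-\bar E(\bar\ell)\leq2+(b+1)\log\Omega .
$$
We fix $C_0$, depending only on $b$, such that the right-hand side is at most $C_0L=\beta/\alpha$. The claim follows.
\end{proof}

\noindent
The radius $\rho_j$ may be much larger than $\|x_j^*\|$, where $x^*$ is the minimizer of $\Phi$. The second estimate shows that the penalty compensates for this.

\begin{lem}\label{lem:budget}
For every group $j$,
$$
\sum_{k=1}^T\sum_{\rho\in\cR}\sigma_{j,\rho}^k\big(\|x_j^*\|-\rho\big)\leq4\beta\|x_j^*\|^2-\frac\beta8\big(\rho_j^2-\eta^2\big).
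$$
\end{lem}

\begin{proof}
Let $s_\rho:=\sum_k\sigma_{j,\rho}^k$. By (S.3), we have $0\leq s_\rho\leq\beta\rho$. Moreover, $s_\rho=\beta\rho$ for $\rho<\rho_j$, since then $\|x_j^k\|>\rho$ in some iteration. The left-hand side of the claim equals
$$
\sum_{\rho}s_\rho\Big(\|x_j^*\|-\frac\rho2\Big)-\frac12\sum_\rho s_\rho\rho\ \leq\ \beta\|x_j^*\|\sum_{\rho<2\|x_j^*\|}\rho\ -\ \frac12\sum_\rho s_\rho\rho .
$$
The geometric sum is at most $4\|x_j^*\|$. If $\rho_j>\eta$, the term with $\rho=\rho_j/2$ shows that $\frac12\sum_\rho s_\rho\rho\geq\beta\rho_j^2/8$. If $\rho_j=\eta$, we simply drop the last sum.
\end{proof}

\begin{prop}\label{prop:phase}
For a normalized pair, Algorithm~\ref{alg:phase} makes $O(L^{2+b/2}\nu^{2/b-1})$ calls and returns a point with $\Phi(x^+)\leq\min\Phi+\frac14$.
\end{prop}

\begin{proof}
Step (S.0) costs $O(L^3(L/\beta)^{(b-2)/2})$ calls, and each of the $T=O(\beta/\nu)$ iterations costs $O(L^2)$ calls. Since $\beta^{-(b-2)/2}=\beta/\nu=\nu^{2/b-1}$, the first claim follows.

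We compare the values of \eqref{eq:lagrangian} at $x^k$ and at $x^*$, using $h_j^k\leq h_j$ and $\sigma_{j,\rho}^k(\|x_j^k\|-\rho)\geq0$. Averaging over $k$ and applying Lemma~\ref{lem:budget} yields
\begin{equation}\label{eq:models}
	\frac1T\sum_{k=1}^T\Big(g(x^k)+\sum_jh_j^k(x_j^k)\Big)\leq\min\Phi+\frac\beta T\Big(4\|x^*\|^2+\frac{n\eta^2}8-\sum_j\frac{\rho_j^2}8\Big).
\end{equation}
Now let $\bar\ell$ be the tangent of $h_j$ at $x_j^+$. The norm of its slope is at most $R+R/\nu\leq\bar r$. Let $r\in\cR$ be minimal with $\bar\ell\in A_{j,r}$. Then $r^2\leq\eta^2+8h_j(x_j^+)/\nu$ by \eqref{eq:bounds}. The definition of $x^+$ gives
$$
\frac1T\sum_{k=1}^T\big(\bar\ell(x_j^k)+\delta\bar\ell(0)\big)=(1+\delta)\bar\ell(x_j^+)=(1+\delta)h_j(x_j^+).
$$
Hence Lemma~\ref{lem:regret} and the inequality $r\rho_j\leq\rho_j^2/8+2r^2$ imply
\begin{equation}\label{eq:true}
	h_j(x_j^+)\leq\frac1T\sum_{k=1}^Th_j^k(x_j^k)+2\delta h_j(0)+\eta+\frac\beta T\Big(\frac{\rho_j^2}8+2\eta^2+\frac{16}\nu h_j(x_j^+)\Big).
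\end{equation}
Furthermore, $g(x^+)\leq\frac1T\sum_kg(x^k)+\delta g(0)$, because $g$ is convex and nonnegative. We add this to the sum of \eqref{eq:true} over $j$ and insert \eqref{eq:models}. The terms with $\rho_j$ cancel. With $\beta/T\leq\delta\nu$, $n\eta=\delta$ and $\|x^*\|^2\leq R^2=9/\nu$, we arrive at
$$
\Phi(x^+)\leq\min\Phi+40\delta+16\delta\,\Phi(x^+).
$$
Since $\min\Phi\leq1$, it follows that $\Phi(x^+)-\min\Phi\leq56\delta/(1-16\delta)<\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}~(a)]
Let $(h,g)$ be the pair from Lemma~\ref{lem:reduction}. Suppose that $\hat x$ and $\hat u$ have the duality gap $\Delta:=\Phi(\hat x)+\Psi(\hat u)$, which is known after two calls. If $\Delta=0$, then $\hat x=x^*$. Otherwise, substitute $x=\hat x+\sqrt\Delta\,x'$ in the functions
$$
\frac1\Delta\big(h_j(x_j)-\hat u_j^Tx_j+h_j^*(\hat u_j)\big)\qquad\text{and}\qquad\frac1\Delta\big(g(x)+\hat u^Tx+g^*(-\hat u)\big).
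$$
As functions of $x'$, they form a normalized regular pair with the same $\nu$. Proposition~\ref{prop:phase} thus provides $x^+$ with $\Phi(x^+)\leq\min\Phi+\Delta/4$. The same argument for the dual pair provides $u^+$ with $\Psi(u^+)\leq\min\Psi+\Delta/4$. Hence two phases halve the gap.

We start from $\hat x=\hat u=0$. The gradients of $\Phi$ and $\Psi$ are $(2/\nu)$-Lipschitz, and the minimizer $-\nabla g(x^*)$ of $\Psi$ has norm at most $\|x^*\|/\nu$. The initial gap is therefore at most $2\nu^{-3}\|x^*\|^2$. After $J$ halvings, strong convexity gives $\|\hat x-x^*\|^2\leq2^{1-J}\nu^{-4}\|x^*\|^2$. Since $\frac12I\preceq I-\nu H\preceq I$, the point $(I-\nu H)^{-1}\hat x$ satisfies \eqref{eq:accuracy} for some $J=O(\log(\kappa/\varepsilon))$. Finally, $\nu^{2/b-1}=O(\kappa^{1/2-1/b})$ and $L=O(\log(n\kappa))$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

Throughout this section, $b\geq3$, and the notation of Sections~\ref{sec:method} and~\ref{sec:convergence} is no longer in use. We hide a long path in a layered graph, in the spirit of pointer chasing \cite{nisan}, and choose it by a resisting oracle \cite{nemirovsky}. The graph is encoded in $H$. The information which edges may be used is stored in cones in $\R^b$.

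Each cone has to serve many edges, since otherwise a few calls would reveal everything. But then a convex combination of forbidden edges can lie in the interior of the cone. We overcome this by storing every edge in many cones, such that two edges have at most one cone in common.

\subsection{Construction of the Instances}

Let $\gamma$ be the smallest power of two with $\gamma\geq288b$. For a large power of two $s$, put
\begin{gather*}
N:=s^{b-2},\qquad q:=\gamma s^b,\qquad\alpha:=\frac1{9s^2},\qquad W:=\frac{Nq}2,\\
l:=\log_2W,\qquad T:=\Big\lfloor\frac N{16l}\Big\rfloor,\qquad D:=(T+1)l .
\end{gather*}
We assume that $s$ is so large that $T\geq1$. Then $D\leq N\leq q$. We also assume that
\begin{equation}\label{eq:size}
	\kappa\geq\kappa_s:=(2016\,b^2s^b)^2\qquad\text{and}\qquad n\geq n_s:=(b+2)\gamma^2s^{3b-2}.
\end{equation}
Since $D/\alpha\leq9s^b$, these choices guarantee
\begin{equation}\label{eq:choices}
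	q\geq32\,bD/\alpha\qquad\text{and}\qquad\sqrt\kappa\geq224\,b^2D/\alpha .
\end{equation}

\emph{The graph.} There are levels $0,\dots,D$, each with the node set $\mathbb Z/W\mathbb Z$. The $i$th \emph{layer} consists of the edges from each node $v$ on level $i-1$ to the nodes $2v$ and $2v+1$ on level $i$. These two edges are called \emph{siblings}, and the sibling of $e$ is denoted by $\bar e$. Every node on a positive level has two incoming edges. Any two nodes whose levels differ by $l$ are joined by exactly one path. The \emph{source} is the node $0$ on level $0$.

\emph{The incidences.} Each layer has its own copy of the affine plane over the field with $q$ elements. We select $N$ directions and identify the $Nq$ edges of the layer with the lines in these directions. Thus every edge contains $q$ points, and two edges share at most one point. A pair $(P,e)$ with $P\in e$ is an \emph{incidence}. We label the directions by the elements $\theta$ of the grid $\{0,\frac1s,\dots,\frac{s-1}s\}^{b-2}$ and write $\theta(e)$ for the label of $e$. Different edges through the same point have different labels.

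\emph{The cones.} In $\R\times\R^{b-2}\times\R$, define
\begin{gather*}
K:=\big\{(a,w,c)\mid a,c\geq0,\ \|w\|^2\leq ac\big\},\\
r_\theta:=(1,\theta,\|\theta\|^2)\in K,\qquad u_\theta:=(\|\theta\|^2-\alpha,-2\theta,1).
\end{gather*}
Then $\|r_\theta\|\leq b$, $\|u_\theta\|\leq b$ and $u_\theta^Tr_{\theta'}=\|\theta-\theta'\|^2-\alpha$. In particular,
\begin{equation}\label{eq:products}
	u_\theta^Tr_\theta=-\alpha\qquad\text{and}\qquad0\leq u_\theta^Tr_{\theta'}\leq b\quad\text{for }\theta'\neq\theta .
\end{equation}
An \emph{instance} is given by declaring some incidences \emph{closed}. It defines the cones
$$
K_P:=\big\{x\in K\mid u_{\theta(e)}^Tx\geq0\text{ for all closed }(P,e)\big\}.
$$

\emph{The problem.} The vector $z\in\R^n$ has a component $\xi_e$ for every edge, a group $x_P\in\R^b$ for every point, and a component $\omega_e$ for every edge of the last layer. These are $D(Nq+bq^2)+Nq\leq n_s$ components, and the remaining ones are unused. All components outside the $x_P$ form groups of size one. Let $\varphi$ be the indicator function of the set
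$$
\{z\mid\xi_e\geq0\text{ for all }e,\ \ x_P\in K_P\text{ for all }P\}.
$$
Let $V$ be the affine subspace described by the following equations. The flow $\xi$ leaving the source is $1$, the flow leaving any other node of level $0$ is $0$, the flow is conserved at all nodes of the levels $1,\dots,D-1$, and
$$
x_P=\frac1{\sqrt q}\sum_{e\ni P}\xi_e\,r_{\theta(e)},\qquad\omega_e=\sqrt D\,\xi_e .
$$
Finally, let $y$ be the point of smallest norm in $V$, let $\Pi$ be the orthogonal projector onto $(V-y)^\perp$, and put
\begin{equation}\label{eq:H}
	H:=I+(\kappa-1)\Pi .
\end{equation}
This matrix has condition number $\kappa$, and the rank of $\Pi$ is at most $n_s$. Neither $H$ nor $y$ depends on the instance.

\subsection{Analysis of the Instances}

We say that an instance \emph{follows} a path $e_1,\dots,e_D$ from the source if exactly $q/2$ incidences of each sibling $\bar e_i$ are closed, and no others. The first result shows that the solution then reveals the last edge of the path.

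\begin{lem}\label{lem:solution}
Suppose that an instance follows $e_1,\dots,e_D$. Then $z=\prox_\varphi^H(y)$ satisfies
$$
\|z-y\|_H\leq2b\sqrt D,\qquad\omega_{e_D}\geq\tfrac{13}{16}\sqrt D,\qquad\omega_{\bar e_D}\leq\tfrac3{16}\sqrt D .
$$
\end{lem}

\begin{proof}
The unit flow along the path defines a point $z^\circ\in V$ with $\|z^\circ\|^2\leq(b^2+2)D$, and $\varphi(z^\circ)=0$ by \eqref{eq:products}. Hence
$$
\|z-y\|_H\leq\|z^\circ-y\|_H=\|z^\circ-y\|\leq\|z^\circ\|\leq2b\sqrt D .
$$
Let $z'=(\xi',x',\omega')$ be the Euclidean projection of $z$ onto $V$. By \eqref{eq:H}, we get $d:=\|z-z'\|\leq2b\sqrt{D/\kappa}$. Let $d_i$ be the norm of the part of $z-z'$ that belongs to the edges and points of layer $i$, so that $\sum_id_i\leq\sqrt D\,d$.

Fix a layer $i$. Its $Nq$ flow values $\xi'_e$ add up to $1$. Since $\xi\geq0$, we have
$$
\sum_e|\xi_e'|\leq1+2\sqrt{Nq}\,d_i\leq1+2q\,d_i .
$$
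Let $\theta:=\theta(\bar e_i)$, and sum over the $q/2$ points $P$ for which $(P,\bar e_i)$ is closed. These points satisfy $u_\theta^Tx_P\geq0$, and every other edge contains at most one of them. Using \eqref{eq:products}, we obtain
$$
-bq\,d_i\leq\sqrt q\sum_Pu_\theta^Tx_P'\leq-\frac{\alpha q}2\,\xi'_{\bar e_i}+b\sum_e|\xi_e'| .
$$
Consequently,
$$
\xi'_{\bar e_i}\leq\tau_i:=\frac{2b}{\alpha q}+\frac{6b}\alpha d_i,
$$
and \eqref{eq:choices} gives
$$
\sum_{i=1}^D(\tau_i+d_i)\leq\frac{2bD}{\alpha q}+\frac{14b^2D}{\alpha\sqrt\kappa}\leq\frac18 .
$$
In particular, $\xi'_{\bar e_D}\leq\frac18$. At the source we have $\xi'_{e_1}\geq1-\tau_1$. The second edge that enters the end node of $e_i$ carries a flow of at least $-d_i$, so conservation yields $\xi'_{e_{i+1}}\geq\xi'_{e_i}-d_i-\tau_{i+1}$. Hence $\xi'_{e_D}\geq\frac78$. The claims now follow from $\omega'_e=\sqrt D\,\xi_e'$ and $d\leq\sqrt D/16$.
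\end{proof}

\noindent
Next, we show that a call reveals at most one bit about each cone.

\begin{lem}\label{lem:local}
For every point $P$ and every $v\in\R^b$, there is an incidence $(P,e)$, independent of the instance, with the following property. The projection of $v$ onto $K_P$, and some element of the generalized Jacobian of this projection at $v$, depend only on whether $(P,e)$ is closed.
\end{lem}

\begin{proof}
Consider the caps $C_\theta:=\{x\in K\setminus\{0\}\mid u_\theta^Tx\leq0\}$, which are relatively closed in $K\setminus\{0\}$. An element $(a,w,c)$ of $C_\theta$ has $a>0$ and $\|w/a-\theta\|^2\leq\alpha$. Since the grid has the spacing $3\sqrt\alpha$, the caps are pairwise disjoint.

Let $\hat x$ be the projection of $v$ onto $K$. If $\hat x$ lies in no cap, or in the cap of an incidence that is not closed, then $\hat x\in K_P$, and $\hat x$ is the required projection. Suppose that $\hat x\in C_\theta$ and that the corresponding incidence is closed. The projection $\tilde x$ of $v$ onto $K\cap\{u_\theta^Tx\geq0\}$ satisfies $u_\theta^T\tilde x=0$, because strict inequality would imply $\tilde x=\hat x$. Thus $\tilde x\in C_\theta\cup\{0\}$ lies in no other cap, and it is the projection onto $K_P$. We therefore choose the incidence whose cap contains $\hat x$, or an arbitrary one if there is no such cap.

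If $\hat x\neq0$, the projections onto $K$ of all points near $v$ avoid the other caps. The same bit then determines the projection onto $K_P$ in a neighborhood of $v$, and hence the whole generalized Jacobian. If $\hat x=0$, then $v$ lies in the polar cone of $K$. This cone has nonempty interior, and the projection onto $K_P$ vanishes on it. So the zero matrix is a limit of Jacobians for every instance.
\end{proof}

\begin{thm}\label{thm:lower}
Let \eqref{eq:size} hold. For the above $H$, $y$ and groups, every method with accuracy $\frac1{8b}$ needs more than $T$ calls for some instance, even if each call also returns some element of the generalized Jacobian.
\end{thm}

\begin{proof}
Suppose that a method makes at most $T$ calls, without loss of generality exactly $T$. By Lemma~\ref{lem:local}, each call \emph{inspects} one incidence per point, and it can be answered once the status of these incidences is fixed. We call an edge \emph{$k$-exhausted} if more than $q/2$ of its incidences are inspected in the first $k$ calls. A layer has $q^2$ points, so at most $2Tq$ of its $Nq$ edges are $k$-exhausted. This is a fraction of at most $1/(8l)$.

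A \emph{segment} is a path of $l$ edges whose first level is a multiple of $l$. It is \emph{$k$-free} if no sibling of its edges is $k$-exhausted. A node is \emph{$k$-good} if more than half of the $W$ segments starting from it are $k$-free. A uniformly random segment from a given level passes through a uniformly random edge in each of its layers. Hence at most one eighth of these segments are not $k$-free, and at least three quarters of the nodes on that level are $k$-good.

We build the path while answering the calls. Before call $k$, it ends in a $(k-1)$-good node on level $(k-1)l$. For $k=1$, this holds with the source. Once call $k$ has been posed, we know which incidences it inspects, and thus which nodes are $k$-good. The $(k-1)$-free segments from the current node end in more than $W/2$ different nodes, so one of them ends in a $k$-good node. We append this segment to the path. For each of its edges, we close $q/2$ incidences of the sibling that were not inspected in the first $k-1$ calls. Then we answer call $k$ according to the incidences closed so far. No earlier answer is affected.

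After $T$ calls, the path ends in a $T$-good node on level $D-l$. The segments from this node form $W/2$ pairs that differ only in the last edge, and both members of some pair are $T$-free. Completing the path by either of them in the same way, we obtain two instances with identical answers. Their paths end in sibling edges. By Lemma~\ref{lem:solution} and $H\succeq I$, their solutions have an $H$-distance of at least $\frac58\sqrt D$. On the other hand, \eqref{eq:accuracy} and Lemma~\ref{lem:solution} require the common output to be within $\frac14\sqrt D$ of both. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}~(b)]
Let $s$ be the largest power of two with $\kappa_s\leq\kappa$. Since $\gamma\leq576b$, we have $n_s\leq\kappa_s^{3/2}\leq n$. Moreover, $s$ is of the order $\kappa^{1/(2b)}$ and $l=O(\log s)$. Thus $T\geq c\,\kappa^{(b-2)/(2b)}/\log\kappa$ for large $\kappa$, and Theorem~\ref{thm:lower} applies.
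\end{proof}

\noindent
The lower bound also holds within the class of real-valued functions $\varphi$ considered in \cite{kanzow}. To see this, replace the indicator function of each cone by $M$ times the distance to that cone. There are finitely many instances, so their solutions do not change if $M$ is large enough. The value and the proximity operator of a distance function are determined by the projection, and hence Lemma~\ref{lem:local} carries over. On the polar cone of $K$, one again takes a limit of Jacobians from the interior.

\section{Application to Limited Memory Proximal Quasi-Newton Methods}\label{sec:limited}

The regularized method of \cite{kanzow} computes its trial point from \eqref{eq:problem} with $H=B+\mu I$, where $B$ is a limited memory BFGS or SR1 matrix and $\mu>0$. We can now decide for which group sizes the cost of this step can be made essentially independent of the memory.

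\begin{cor}\label{cor:memory}
The following statements hold:
\begin{enumerate}[label=(\alph*)]
	\item If $b\leq2$, then the subproblem can be solved with accuracy $\varepsilon\leq\frac12$ by
	$$
	O\big(\log^3(n\kappa)\log(\kappa/\varepsilon)\big)
	$$
	calls, for every memory and every positive definite matrix $B+\mu I$ of condition number at most $\kappa$, where $\kappa\geq2$.
	\item If $b\geq3$, then for every sufficiently large $m$ and every $n\geq m$, there is a matrix $B+\mu I$ of memory at most $m$ and condition number at most $m$ for which accuracy $\frac1{8b}$ requires at least
	$$
	c\,m^{(b-2)/(3b-2)}/\log m
	$$
	calls, where $c>0$ depends only on $b$. This holds for both updates, and also if generalized derivatives are available.
\end{enumerate}
\end{cor}

\begin{proof}
Part (a) is Theorem~\ref{thm:main}~(a) with $b=2$. For part (b), let $s$ be the largest power of two with $n_s\leq m$, and put $\kappa:=\kappa_s$. Since $2b<3b-2$, we have $\kappa\leq m$ for large $m$. Theorem~\ref{thm:lower} gives the stated bound for the matrix \eqref{eq:H}.

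It remains to represent this matrix. Fix $\mu\in(0,1)$ and an orthonormal basis $v^1,v^2,\dots$ of the range of $\Pi$, which has at most $m$ elements. Start from $(1-\mu)I$ and use the secant pairs $(v^i,(\kappa-\mu)v^i)$. By induction, both the BFGS and the SR1 formula add $(\kappa-1)v^i(v^i)^T$ in the $i$th update. The resulting matrix $B$ satisfies $B+\mu I=H$.
\end{proof}

\noindent
An iteration of the semismooth Newton methods in \cite{becker2019,kanzow,vomdahl} evaluates one Euclidean proximity operator and one generalized derivative. Part (b) therefore applies to these methods, and to every deterministic globalization of them by further calls, whenever the derivative may be an arbitrary element of the generalized Jacobian. For groups of size three or more, small groups alone cannot guarantee the behavior observed in \cite{kanzow}. A proof of it would have to use further properties of the regularizer, of the matrices, or of the starting points.

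\section{Final Remarks}\label{sec:final}

We have shown that the number of Euclidean proximal steps needed for a variable metric step of a group separable function is $\kappa^{1/2-1/b}$, up to logarithmic factors. Groups of size two are the largest ones for which the cost is polylogarithmic for all metrics.

The results count calls only. Algorithm~\ref{alg:phase} solves a convex model problem in every iteration, and its constants grow rapidly with $b$, so we do not propose it as a replacement for the semismooth Newton method. Likewise, the lower bound concerns methods that work for all group separable functions. It says nothing about a solver written for one explicitly known regularizer.

Two questions remain open. The resisting oracle in Section~\ref{sec:lower} relies on determinism, and we do not know whether randomized methods have a smaller exponent. Furthermore, the exponent of $\kappa$ is sharp, but we do not claim that the exponent of the memory in Corollary~\ref{cor:memory}~(b) is the best possible.

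\end{document}
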